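# The Critical Order of Strong Cone-Convexity for Smooth Approximation

Claude

*Autonomous unpublished manuscript*

We ask whether a strongly cone-convex function of order $k$ can be approximated, on the whole of its open domain, by smooth cone-convex functions. For twice continuously differentiable functions, this is possible for every ordering cone if and only if $k<4$. In that range the approximation can be made fine and real analytic, with positive definite second derivative. For $k<3$ no differentiability is needed. For every $k\ge4$ we construct a cone and a strongly cone-convex function of order $k$ on the plane, of finite smoothness, whose only bounded cone-convex perturbations are the constants. Fine approximation fails at order 4, on a suitable cube, for every nonpolyhedral semialgebraic cone. If Banach space values are allowed, the critical order for fine approximation of $C^{1,\alpha}$ functions is exactly $3+\alpha$.

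*Keywords:* Higher order strong convexity, cone-convex function, fine approximation, rigidity, matrix convexity

*2020 Mathematics Subject Classification:* 26B25, 41A30, 52A41, 90C29

## 1. Introduction and preliminaries

Gutiérrez, Jiménez and Novo [7] carried the higher order strong convexity of Lin and Fukushima [8] over to vector-valued functions. Throughout, $C\subset\mathbb R^n$ is nonempty, open and convex, and $k\ge2$ is a real number. An *ordering cone* is a closed, pointed, convex cone $D\subset\mathbb R^p$ with nonempty interior, and $y\le_D z$ means $z-y\in D$.

**Definition 1.1.** A function $f:C\to\mathbb R^p$ is strongly $D$-convex of order $k$ with constant $e\in\operatorname{int}D$ if, for $x,y\in C$ and $t\in[0,1]$,
$$f(tx+(1-t)y)\le_D tf(x)+(1-t)f(y)-t(1-t)\|x-y\|^ke. \tag{1}$$
We write $f\in\mathrm{SCo}(k,C)$ if such an $e$ exists. If (1) holds without its last term, $f$ is $D$-convex.

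We call $f$ *nondegenerate* at $x$ if it is $C^2$ near $x$ and $J^2f(x)(v,v)\in\operatorname{int}D$ for all $v\ne0$. By [7, Theorem 2.12], the $C^2$ members of $\mathrm{SCo}(2,C)$ are nondegenerate everywhere. Higher orders allow degeneracy, as $x^4$ shows. In that example a small perturbation removes it. We ask whether this is always so: can every $f\in\mathrm{SCo}(k,C)$ be approximated, on all of $C$, by smooth nondegenerate $D$-convex functions?

The scalar theory is well developed. Greene and Wu [6] proved that locally strongly convex functions have smooth convex *fine* approximations, meaning that the error is below any prescribed positive continuous function. Azagra [1, Theorem 1] proved that every convex function on $C$ is a uniform limit of real analytic convex functions. He also characterized the convex functions on $\mathbb R^n$ that admit fine approximation; see [2] for convex hypersurfaces. In these results the order of convexity plays no role.

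The scalar proofs glue local approximations by a regularized maximum, as in Richberg's work [10]. They apply componentwise when $D$ is simplicial, but for other cones there is no maximum. To our knowledge the problem has not been studied for such cones. Its answer depends on $k$.

**Theorem 1.2.** *The following statements are equivalent.*

(a) *$k<4$.*

(b) *For all $n,p,C,D$, every $f\in\mathrm{SCo}(k,C)$ of class $C^2$ and every continuous $\varepsilon:C\to(0,\infty)$, there is a real analytic $g\in\mathrm{SCo}(k,C)$, nondegenerate everywhere, with $\|g-f\|\le\varepsilon$ on $C$.*

(c) *For all $p,D$ and every $f\in\mathrm{SCo}(k,\mathbb R^2)$ of class $C^2$, there is a $D$-convex $g$ of class $C^\infty$ such that $g-f$ is bounded.*

We denote the positive polar cone by $D^+$ and write $\lambda y$ for $\langle\lambda,y\rangle$. Given $e\in\operatorname{int}D$, the set $\Theta=\{\lambda\in D^+:\lambda e=1\}$ is bounded and generates $D^+$. Inequality (1) gives
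$$\lambda[f(x+z)+f(x-z)-2f(x)]\ge2^{k-1}\|z\|^k\qquad(\lambda\in\Theta,\ x\pm z\in C). \tag{2}$$
Conversely, a $D$-convex function satisfying (2) with any positive constant in place of $2^{k-1}$ belongs to $\mathrm{SCo}(k,C)$. Indeed, the gap in the convexity inequality for $\lambda f$ is concave in $t$, so it is at least $2t(1-t)$ times its value at $t=1/2$.

We also use three standard facts.

- $D$-convex functions are locally Lipschitz on $C$ [9, Corollary 5.1].
- On a bounded set, strong convexity of one order implies that of every larger order.
- If $\ell_1,\dots,\ell_n$ are independent linear forms, then $\sum_j|\ell_j(x)-s_j|^k$ is strongly convex of order $k$, with a constant independent of the $s_j$. This follows from [7, Example 2.7].

The letters $c$ and $M$ denote positive constants that may change from line to line.

Section 2 contains the approximation theorem, which gives (a)$\Rightarrow$(b). Section 3 contains a rigidity theorem on the plane, which gives (c)$\Rightarrow$(a). The implication (b)$\Rightarrow$(c) is trivial. In Section 4 we show that fine approximation fails at order 4 for all nonpolyhedral semialgebraic cones, including the Lorentz and semidefinite cones of dimension at least 3. In Section 5 we show that the hypotheses of Section 2 are sharp for Banach space values, and we state two cases that remain open.

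## 2. Approximation below the critical order

In this section $\mathbb R^p$ may be replaced by a real Banach space $Y$, with the same definitions. We call $f$ *$0$-regular* if it is locally Lipschitz. For $0<\alpha\le1$, we call it *$\alpha$-regular* if its derivative exists and is locally $\alpha$-Hölder. In either case the second difference in (2) is $O(\|z\|^{1+\alpha})$, locally uniformly in $x$.

Let $f$ be $\alpha$-regular and strongly $D$-convex of order $k$ with constant $e$. Fix an even smooth probability density $\phi$, supported in the unit ball and positive on the closed ball of radius $1/2$. Put
$$F(x,t)=\int f(x+tz)\phi(z)\,dz .$$
This function is smooth for $t>0$ and $D$-convex jointly in $(x,t)$, and $F(x,t)\ge_DF(x,0)=f(x)$. Joint convexity in the point and the radius is a familiar tool in the regularization of plurisubharmonic functions; see Demailly [5]. We combine it with the following estimates.

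**Lemma 2.1.** *Let $K\subset C$ be compact. There are $c,M,t_0>0$ such that, for $x\in K$, $0<t\le t_0$, $\lambda\in\Theta$ and $v\in\mathbb R^n$,*
$$\|F(x,t)-f(x)\|+t\|\partial_tF(x,t)\|+t^2\|\partial_t^2F(x,t)\|\le Mt^{1+\alpha}, \tag{3}$$
$$\lambda J_x^2F(x,t)(v,v)\ge ct^{k-2}\|v\|^2. \tag{4}$$

**Proof.** We have
$$F(x,t)-f(x)=\tfrac12\int[f(x+w)+f(x-w)-2f(x)]\,t^{-n}\phi(w/t)\,dw .$$
Applying $t^j\partial_t^j$ replaces $\phi$ by another smooth function supported in the unit ball. This proves (3).

Let $\|v\|=1$. On a line parallel to $v$, the second derivative of $\lambda f$ is a positive measure. By (2), it gives mass at least $s^{k-1}$ to each interval of length $2s$ whose closure lies in $C$. The ball $B(x,t/2)$ contains a cylinder parallel to $v$ of radius $t/4$ and length $t/2$. Hence the measure $\partial_v^2(\lambda f)$ gives this ball mass at least $ct^{n+k-2}$. On this ball the kernel $t^{-n}\phi((\cdot-x)/t)$ is at least $ct^{-n}$, and (4) follows. □

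**Lemma 2.2.** *Suppose that $k<3+\alpha$. Let $U$ be an open ball with closure in $C$, and let $\delta>0$. There is a locally Lipschitz $D$-convex function $g$ such that $g=f$ outside $U$ and $\|g-f\|\le\delta$. On $U$ it is smooth and satisfies $\lambda J^2g(x)(v,v)\ge m(x)\|v\|^2$ for all $\lambda\in\Theta$, with $m$ positive and continuous.*

**Proof.** Let $U=B(x_0,R)$ and $\gamma=3+\alpha-k\in(0,2]$. For small $\tau>0$, put
$$\eta(x)=(1-\|x-x_0\|^2/R^2)_+,\qquad \rho=\tau\eta^{2/\gamma},\qquad g(x)=F(x,\rho(x)).$$
Then $g$ is locally Lipschitz, $g=f$ outside $U$, and $\|g-f\|\le\delta$ by (3). On $U$,
$$\|\nabla\rho\|^2/\rho^2+\|J^2\rho\|/\rho\le M\eta^{-2},$$
with $M$ independent of $\tau$.

Let $\mathcal Q$ be the Hessian form of $\lambda F$ at $(x,\rho(x))$, where $x\in U$. The chain rule gives
$$\lambda J^2g(x)(v,v)=\mathcal Q(v,\nabla\rho\cdot v)+\lambda\partial_tF\;J^2\rho(v,v). \tag{5}$$
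Since $\mathcal Q$ is positive semidefinite, $\mathcal Q(v,s)\ge\frac12\mathcal Q(v,0)-\mathcal Q(0,s)$. Lemma 2.1 therefore yields
$$\lambda J^2g(x)(v,v)\ge\big(c\rho^{k-2}-M\rho^{1+\alpha}\eta^{-2}\big)\|v\|^2=\rho^{k-2}(c-M\tau^\gamma)\|v\|^2 .$$
For small $\tau$ this is the required bound.

It remains to check convexity across $\partial U$. On a line meeting $U$, the continuous function $\lambda g$ is convex on the part inside $U$. It majorizes the convex function $\lambda f$ there and equals it elsewhere. Its slope therefore cannot decrease at either crossing of $\partial U$, so it is convex. □

**Theorem 2.3.** *Let $0\le\alpha\le1$ and $k<3+\alpha$, and let $f\in\mathrm{SCo}(k,C)$ be $\alpha$-regular. For every continuous $\varepsilon:C\to(0,\infty)$ there is $g\in\mathrm{SCo}(k,C)$ of class $C^\infty$, nondegenerate everywhere, with $\|g-f\|\le\varepsilon$. If $Y=\mathbb R^p$, then $g$ can be taken real analytic.*

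**Proof.** *Step 1: removing the degeneracy.* Cover $C$ by a locally finite family of balls $U_i$, $i\ge1$, with closures in $C$. Lemma 2.2 gives functions $g_i$ with $\|g_i-f\|\le\varepsilon/2$. Put
$$f_1=\tfrac12f+\sum_i2^{-i-1}g_i=f+\sum_i2^{-i-1}(g_i-f).$$
The last sum is locally finite. Thus $f_1$ is locally Lipschitz and strongly $D$-convex of order $k$ with constant $e/2$, and $\|f_1-f\|\le\varepsilon/2$. Near each point, the functions $\lambda f_1$, $\lambda\in\Theta$, are strongly convex of order 2 with a common constant.

Call $r\in(0,1]$ admissible at $x$ if $B(x,2r)\subset C$ and, on this ball, $f_1$ is $(1/r)$-Lipschitz and $\lambda f_1-\frac12r^{k-2}\|\cdot\|^2$ is convex for all $\lambda\in\Theta$. All small $r$ are admissible, locally uniformly in $x$. (For $k=2$ the convexity condition follows from the constant $e/2$.) Let $R(x)$ be the supremum of the admissible values. Then
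$$r(x)=\tfrac12\inf_{y\in C}\big(R(y)+\|x-y\|\big)$$
is positive, $\frac12$-Lipschitz and admissible at $x$.

*Step 2: smoothing.* Define $F_1$ from $f_1$ as $F$ was defined from $f$. For $0<t\le r(x)$ we have
$$\|F_1(x,t)-f_1(x)\|\le t/r(x),\qquad \|\partial_tF_1(x,t)\|\le1/r(x).$$
Moreover, the Hessian form of $\lambda F_1$ at $(x,t)$ satisfies
$$\mathcal Q(v,s)\ge r(x)^{k-2}\int\|v+sz\|^2\phi(z)\,dz\ge r(x)^{k-2}\|v\|^2 .$$

There is a smooth $\rho>0$ on $C$ such that $\rho+\|J^2\rho\|$ is below any prescribed positive continuous function: sum a locally finite partition of unity with small positive coefficients. By (5), we can choose $\rho$ so that $g=F_1(\cdot,\rho)$ satisfies, for $\lambda\in\Theta$ and $v\ne0$,
$$\lambda J^2g(v,v)>\tfrac12r^{k-2}\|v\|^2,\qquad |\lambda(g-f_1)|<2^{-k-3}r^k,\qquad\|g-f_1\|<\varepsilon/2. \tag{6}$$

If $Y=\mathbb R^p$, we use Whitney's theorem [12]: a $C^2$ function on an open set has real analytic fine approximations, together with its first two derivatives. Since $\Theta$ is compact, a sufficiently fine approximation preserves (6).

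*Step 3: the order is preserved.* By (6), $g$ is $D$-convex and nondegenerate. Let $\Delta=\lambda[g(x+z)+g(x-z)-2g(x)]$.

If $\|z\|\le r(x)$, then $r\ge r(x)/2$ on $[x-z,x+z]$, so $\Delta\ge2^{1-k}\|z\|^k$.

If $\|z\|>r(x)$, then $r\le2\|z\|$ at the three points. Applying (2) to $2f_1$ and using (6), we get $\Delta\ge(2^{k-2}-\frac12)\|z\|^k$.

Hence $g\in\mathrm{SCo}(k,C)$. □

For $p=1$ and $k=2$, Theorem 2.3 reduces to a Euclidean case of the Greene–Wu theorem. For $Y=\mathbb R^p$ it covers every $f\in\mathrm{SCo}(k,C)$ when $k<3$, and every such $f$ of class $C^2$ when $k<4$. It also extends Azagra's uniform approximation theorem to all cones on bounded domains.

**Corollary 2.4.** *If $C$ is bounded, every $D$-convex function $f:C\to\mathbb R^p$ is a uniform limit of real analytic $D$-convex functions.*

**Proof.** Apply Theorem 2.3 with $k=2$ and $\alpha=0$ to $f+\delta\|\cdot\|^2e$, and let $\delta$ and $\varepsilon$ tend to zero. □

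## 3. Rigidity on the whole plane

We return to values in $\mathbb R^p$. Our obstruction is a continuous analogue of the equilibrium stresses used to prove the rigidity of tensegrity frameworks [4].

Let $f$ be $D$-convex and $C^2$ on $C$, and let $\Omega\subset C$ be open. A *stress* for $f$ on $\Omega$ is a finite family of smooth maps $\sigma_i:\Omega\to D^+$ and $v_i:\Omega\to\mathbb R^n$ such that, with $S_{ab}=\sum_iv_{ia}v_{ib}\sigma_i$,
$$\sum_{a,b}\partial_a\partial_bS_{ab}=0,\qquad \sigma_iJ^2f(v_i,v_i)=0\quad\text{for all }i. \tag{7}$$
For $\chi\in C_c^\infty(\Omega)$ and continuous $u:\Omega\to\mathbb R^p$, put
$$I_\chi(u)=\int\sum_{a,b}\big(\partial_a\partial_b\chi\,S_{ab}+2\,\partial_a\chi\,\partial_bS_{ab}\big)u\,dx .$$
A sequence $\chi_j\in C_c^\infty(\Omega)$ is *exhausting* if $0\le\chi_j\le1$ and, on each compact subset of $\Omega$, $\chi_j=1$ for large $j$.

If $g$ is $D$-convex, its distributional second derivative is a measure, because $D^+$ spans $\mathbb R^p$. We write $J^2g=H\nu$, where $\nu$ is a positive Radon measure dominating Lebesgue measure. For $\nu$-almost every $x$, all the forms $\lambda H(x)$, $\lambda\in D^+$, are positive semidefinite.

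**Lemma 3.1.** *If $g$ is $D$-convex and $I_{\chi_j}(g-f)\to0$ for an exhausting sequence, then $\sigma_iH(v_i,v_i)=0$ holds $\nu$-almost everywhere in $\Omega$, for every $i$.*

**Proof.** By (7), $I_\chi(u)=\int\sum_{a,b}\partial_a\partial_b(\chi S_{ab})u\,dx$. Hence $I_\chi(f)=0$ and
$$I_\chi(g-f)=\sum_i\int\chi\,\sigma_iH(v_i,v_i)\,d\nu .$$
All the integrands are nonnegative, and the conclusion follows. □

Let $\mathcal H_m$ be the space of forms of degree $m$ on $\mathbb R^2$. We identify $P\in\mathcal H_m$ with the function $\theta\mapsto P(\cos\theta,\sin\theta)$. For $q\in\mathbb R$, put
$$\ell_q(x)=x_1-qx_2,\qquad L_qh=h''-qh'+\tfrac14(2-q^2)h .$$
The operator $L_q$ maps $\mathcal H_m$ into itself. We write $(r,\theta)$ for polar coordinates and $\mathbf e_r,\mathbf e_\theta$ for the corresponding unit vectors.

**Lemma 3.2.** *For $m\ge1$, the convex cone generated by the forms $L_q(\ell_q^m)$, $q\in\mathbb R$, is all of $\mathcal H_m$.*

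**Proof.** It suffices to show that a linear functional $\kappa$ that is nonnegative on these forms is zero. Define the trigonometric polynomial $h(\theta)=\kappa(\cos^m(\cdot+\theta))$.

For $|\theta|<\pi/2$ and $q=\tan\theta$, we have $\ell_q=\cos(\cdot+\theta)/\cos\theta$. The assumption therefore gives $(L_qh)(\theta)\ge0$.

Let $W=r^{1/2}h(\theta)$. At the point $(1,q)$, the vertical unit vector is $\cos\theta\,(q\mathbf e_r+\mathbf e_\theta)$. Consequently
$$\partial_2^2W(1,q)=r^{-3/2}\cos^2\theta\,(L_qh)(\theta)\ge0 .$$
Thus $q\mapsto W(1,q)$ is convex on $\mathbb R$ and is $O(|q|^{1/2})$, so it is constant. This means that $h$ is a multiple of $\sqrt{\cos\theta}$ on $(-\pi/2,\pi/2)$. Since $h$ is smooth at $\pi/2$, it vanishes. So $\kappa$ annihilates the forms $\ell_q^m$, which span $\mathcal H_m$. □

**Theorem 3.3.** *Let $k\ge4$, and let $K\ge\max\{k,8\}$ be a multiple of $4$. There are an ordering cone $D\subset\mathbb R^{K+7}$ and a function $f\in\mathrm{SCo}(k,\mathbb R^2)$ with the following properties.*

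(i) *$f$ is of class $C^{K-1}$ but not $C^K$, and it is nondegenerate at no point.*

(ii) *If $g$ is $D$-convex on $\mathbb R^2$ and $\|g(x)-f(x)\|=o(\|x\|^{1/2})$ as $\|x\|\to\infty$, then $g-f$ is constant.*

**Proof.** Let $\omega(x)=x_1^{K+2}/\|x\|^2$, with $\omega(0)=0$. This function is even, homogeneous of degree $K$, smooth off the origin, and not a polynomial. It is therefore $C^{K-1}$ but not $C^K$. Put
$$V=\mathcal H_4\oplus\mathcal H_K\oplus\mathbb R\omega,\qquad f:\mathbb R^2\to V^*,\quad f(x)(\varphi)=\varphi(x).$$
We identify $V^*$ with $\mathbb R^{K+7}$, and we regard elements of $V$ as linear functionals on it. For $y\ne0$, let $R_y$ be the rotation taking $(1,0)$ to $y/\|y\|$, and write $\varphi^y=\varphi\circ R_y^{-1}$.

*Step 1: balanced polynomials.* By Lemma 3.2, we can choose distinct numbers $q_1,\dots,q_I$, with $I\ge K+3$, such that the forms $L_{q_i}(\ell_i^m)$ generate $\mathcal H_m$ as a cone for both $m=4$ and $m=K$. Here $\ell_i=\ell_{q_i}$.

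Every element of $\mathcal H_m$ is then a combination of these forms with strictly positive coefficients, as one sees by first subtracting their sum. We may thus choose $\beta_i,\gamma_i>0$ such that the homogeneous parts $\varphi_{i,m}$ of
$$\varphi_i=x_2^4+\beta_i\ell_i^4+x_2^K+\gamma_i\ell_i^K+(\ell_i^4+x_2^4)^{K/4}$$
satisfy
$$\sum_iL_{q_i}\varphi_{i,m}=0\qquad(m=4,K). \tag{8}$$

*Step 2: the cone.* Fix $i$ and $y$, and use the coordinates $(s,t)=(\ell_i(x),x_2)$. Since $K\ge8$, there is a unique combination $P$ of the eight monomials $s^jt^{K-j}$ and $s^{K-j}t^j$, $0\le j\le3$, such that $w=\omega\circ R_y-P$ vanishes to order four on both punctured axes. Its coefficients are the Taylor coefficients of $\omega\circ R_y$ along $t=1$ and $s=1$ at the axes.

Thus $w=s^4t^4\zeta$, where $\zeta$ is homogeneous of degree $K-8$ and jointly smooth in $x\neq0$ and $R_y$. Differentiating twice gives, uniformly in $y$,
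$$|J^2w(\xi,\xi)|\le M\|x\|^{K-4}(s^2\xi_s^2+t^2\xi_t^2).$$
The Hessian form of $(s^4+t^4)^{K/4}$ is at least $3K(s^4+t^4)^{K/4-1}(s^2\xi_s^2+t^2\xi_t^2)$. Hence there is $\delta>0$ such that $(s^4+t^4)^{K/4}\pm\delta w$ is convex for all $i$ and $y$.

Put $w_{i,y}=w^y$, so that $w_{i,y}\in\omega+\mathcal H_K$. Define
$$\Pi_i(y)=\big\{\tfrac12\beta_i(\ell_i^4)^y,\ \tfrac12\gamma_i(\ell_i^K)^y,\ \delta w_{i,y}\big\},$$
$$\Gamma=\{\varphi_i^y\pm\pi:\ 1\le i\le I,\ y\ne0,\ \pi\in\Pi_i(y)\},\qquad D=\{d\in V^*:\ d(\varphi)\ge0\ \ \forall\varphi\in\Gamma\}.$$

The set $\Gamma$ is bounded and spans $V$, so $D$ is closed, convex and pointed. Up to a rotation, each member of $\Gamma$ is the sum of
$$x_2^4+\tfrac12\beta_i\ell_i^4,\qquad x_2^K+\tfrac12\gamma_i\ell_i^K$$
and a convex function. Since $a^k\le a^4+a^K$ for $a\ge0$, the members of $\Gamma$ are strongly convex of order $k$ with a common constant.

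In particular, $e_0=f(1,0)+f(-1,0)-2f(0)$ satisfies $c\le e_0(\varphi)\le M$ on $\Gamma$. It follows that $e_0\in\operatorname{int}D$, and that $f$ satisfies (1) with a small multiple of $e_0$.

*Step 3: the stress.* On $\Omega=\mathbb R^2\setminus\{0\}$, put
$$\sigma_i(y)=\|y\|^{-1/2}\varphi_i^y\in D^+,\qquad v_i(y)=R_y(q_i,1)=q_i\mathbf e_r+\mathbf e_\theta .$$
Along the line $t\mapsto(r+tq_i,t)$, the function $\varphi_i$ is a polynomial in $t^4$. This gives the second condition in (7). Together with $J^2f(0)=0$, it completes the proof of (i).

For the first condition, take a scalar function $\psi\in C_c^\infty(\Omega)$. With $v=q\mathbf e_r+\mathbf e_\theta$, we have
$$J^2\psi(v,v)=q^2\psi_{rr}+2q\Big(\frac{\psi_{r\theta}}r-\frac{\psi_\theta}{r^2}\Big)+\frac{\psi_{\theta\theta}}{r^2}+\frac{\psi_r}r .$$
For a smooth periodic function $h$, integration by parts gives
$$\iint r^{1/2}h(\tau-\theta)\,J^2\psi(v,v)\,dr\,d\theta=\iint r^{-3/2}(L_qh)(\tau-\theta)\,\psi\,dr\,d\theta .$$
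The part of degree $m$ of $\varphi_i^y$, evaluated at the unit vector of angle $\tau$, is $\varphi_{i,m}(\tau-\theta)$, where $\theta$ is the angle of $y$. Summing over $i$ and using (8), we obtain $\sum_i\int\sigma_iJ^2\psi(v_i,v_i)\,dy=0$. This is the first condition in (7).

*Step 4: equalities for a perturbation.* Let $g$ be as in (ii), and put $u=g-f$. After subtracting a constant from $g$, we have $u(0)=0$, so $u=O(\|x\|)$ near $0$.

Take a smooth function $0\le\eta\le1$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Let $\chi_j(x)=\eta(x/j)(1-\eta(jx))$. The functions $S_{ab}$ are homogeneous of degree $-1/2$, so
$$|I_{\chi_j}(u)|\le Mj^{-1/2}\sup_{\|x\|\le2j}\|u(x)\|+Mj^{1/2}\sup_{\|x\|\le2/j}\|u(x)\|\longrightarrow0 .$$
By Lemma 3.1, $\varphi_i^yH(y)(v_i,v_i)=0$ for $\nu$-almost every $y\neq0$.

For $\pi\in\Pi_i(y)$, the two forms $(\varphi_i^y\pm\pi)H(y)$ are positive semidefinite, and their sum vanishes at $(v_i,v_i)$. Both therefore have $v_i$ in their kernel. The same reasoning applies to $J^2f(y)$. Writing $J^2u=G\nu$, we conclude that for $\nu$-almost every $y\ne0$,
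$$\pi\,G(y)(v_i(y),\cdot)=0\qquad(1\le i\le I,\ \pi\in\Pi_i(y)). \tag{9}$$

*Step 5: the perturbation vanishes.* Fix $m\in\{4,K\}$, and put $P_\xi(x)=\det(\xi,x)^m$, so that $(\ell_i^m)^y=P_{v_i(y)}$. The function $\xi\mapsto P_\xi G(y)(\xi,\xi)$ is a binary form of degree $m+2$. By (9) it vanishes in $I\ge m+3$ distinct directions, so it is zero.

Thus, for each $\xi\ne0$, the continuous scalar function $P_\xi u$ satisfies $\partial_\xi^2(P_\xi u)=0$ on $\Omega$. It is affine on every line parallel to $\xi$ that misses the origin. By the growth assumption and continuity, it is constant on all lines parallel to $\xi$.

Take pairwise nonproportional vectors $\xi_0,\dots,\xi_{m+1}$, and write $P_{\xi_0}u=h(\det(\xi_0,x))$. The form $P_{\xi_0}$ is a linear combination of $P_{\xi_1},\dots,P_{\xi_{m+1}}$. Hence $\partial_{\xi_1}\cdots\partial_{\xi_{m+1}}(P_{\xi_0}u)=0$ in the sense of distributions, that is, $h^{(m+1)}=0$. A polynomial of sublinear growth is constant, so $P_{\xi_0}u=0$. As $\xi_0$ is arbitrary, $Pu=0$ for all $P\in\mathcal H_4\oplus\mathcal H_K$.

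Now (9), with $\pi=\delta w_{i,y}$ and $i=1,2$, gives $\omega G=0$ almost everywhere. So $\omega u$ is affine on the connected set $\Omega$. By the growth assumption and $u(0)=0$, it vanishes. Therefore $u=0$. □

No $D$-convex function of class $C^\infty$ lies at bounded distance from this $f$, and Theorem 1.2 is proved. In particular, Azagra's uniform approximation theorem does not extend to cone-convex functions on $\mathbb R^2$, even under strong convexity of order 4.

## 4. Nonpolyhedral ordering cones

The cone in Theorem 3.3 was designed for the purpose. We now show that fine approximation fails for the usual nonpolyhedral cones as well. On a bounded cube $Q$, we say that $g$ is *attached* to $f$ if
$$\|g(x)-f(x)\|=o(\operatorname{dist}(x,\partial Q))\quad\text{as }\operatorname{dist}(x,\partial Q)\to0 .$$
This holds for fine approximations with $\varepsilon=\operatorname{dist}(\cdot,\partial Q)^2$, and for compactly supported perturbations.

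**Lemma 4.1.** *Let $D$ be semialgebraic and not polyhedral, and fix $e\in\operatorname{int}D$. There are an open interval $T$ and real analytic maps $\Lambda:T\to\Theta$ and $d:T\to D$ such that $\Lambda'$ never vanishes and*
$$\Lambda(t)d(t)=0,\qquad\lambda d(t)\ge\|\lambda-\Lambda(t)\|^2\qquad(t\in T,\ \lambda\in\Theta). \tag{10}$$

**Proof.** We use farthest points, as in the proof of Straszewicz's theorem [11]. Let $E$ be the set of points of $\Theta$ that are farthest in $\Theta$ from some $z\in\mathbb R^p$.

Suppose that $E$ is finite. Since $\Theta$ is not a polytope, there are $\lambda\in\Theta$ and $a\in\mathbb R^p$ with $\lambda a>\max_{b\in E}ba$. For large $R$, the point $\lambda$ is then farther from $-Ra$ than every point of $E$, a contradiction.

So $E$ is an infinite semialgebraic set. Semialgebraic selection and decomposition into analytic cells [3] give analytic curves $\Lambda(t)$ and $z(t)$ such that $\Lambda'\ne0$ and $\Lambda(t)$ is farthest from $z(t)$. Expanding $\|\lambda-z\|^2\le\|\Lambda-z\|^2$, we find
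$$2\langle\Lambda-\lambda,\Lambda-z\rangle\ge\|\lambda-\Lambda\|^2\qquad(\lambda\in\Theta).$$
Thus $d=2\langle\Lambda,\Lambda-z\rangle e-2(\Lambda-z)$ satisfies (10), and it takes values in $D$. □

**Theorem 4.2.** *Let $D\subset\mathbb R^p$ be a nonpolyhedral semialgebraic ordering cone. There are $n\le p$ and an open cube $Q\subset\mathbb R^n$ with the following properties.*

(i) *There is a real analytic $f\in\mathrm{SCo}(4,Q)$ such that no $D$-convex function attached to $f$ is nondegenerate at any point.*

(ii) *For each integer $l\ge2$, there is $f\in\mathrm{SCo}(4,Q)$ of class $C^l$ such that no $D$-convex function attached to $f$ is of class $C^{l+1}$.*

*If $p=3$, then in both cases $f$ is the only $D$-convex function attached to $f$.*

**Proof.** Take $\Lambda$ and $d$ from Lemma 4.1. Shrink $T$ so that they are analytic near its compact closure $\overline T$, and so that $\|\Lambda(s)-\Lambda(t)\|\ge c|s-t|$ on $\overline T$. Applying (10) with $\lambda=\Lambda(s)$ shows that
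$$\Lambda d=\Lambda'd=0,\qquad\Lambda''d>0. \tag{11}$$
Choose $t_1,\dots,t_n\in T$ such that the $\Lambda(t_j)$ form a basis of the span $X$ of $\Lambda(T)$. Then $2\le n\le p$, and $\Lambda'$ and $\Lambda''$ take values in $X$. Let $Q=\prod_j(t_j-\delta,t_j+\delta)$, with $\delta>0$ small.

*Step 1: the weights.* We construct positive analytic functions $m_j$ on a neighborhood of $\overline Q$ such that
$$\sum_j\partial_j^2\big(m_j(x)\Lambda(x_j)\big)=0. \tag{12}$$
We work with bounded holomorphic functions on the complex polydisc of radius $2\delta$ about $(t_1,\dots,t_n)$. Let $\mathcal I_j$ denote integration in $x_j$ starting from $t_j$. Its norm is at most $2\delta$. With $m_j=1+\mathcal I_j^2a_j$, equation (12) becomes
$$\sum_ja_j\Lambda(x_j)=-\sum_j\big[2(\mathcal I_ja_j)\Lambda'(x_j)+(1+\mathcal I_j^2a_j)\Lambda''(x_j)\big].$$
For small $\delta$, the vectors $\Lambda(x_j)$ form a basis of the complexification of $X$, with uniformly bounded dual basis. The equation therefore has the form $a=b+\mathcal Ta$, with $\|b\|\le M$ and $\|\mathcal T\|\le M\delta$. The Neumann series gives a solution that is real at real points, and $m_j=1+O(\delta^2)>0$.

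*Step 2: the function.* Let $\mu\ge1$ be continuous on $T$. Choose $h:T\to\mathbb R^p$ with $h''=\mu d$, and put
$$f(x)=\sum_jh(x_j).$$
Given $\lambda\in\Theta$, let $\Lambda(s)$ be a nearest point to $\lambda$ in $\Lambda(\overline T)$. Then $\|\Lambda(t)-\Lambda(s)\|\le2\|\lambda-\Lambda(t)\|$, so (10) gives $\lambda h''(t)\ge c(t-s)^2$. Hence $\lambda f-c\sum_j(x_j-s)^4$ is convex, for some $c$ independent of $\lambda$. This proves $f\in\mathrm{SCo}(4,Q)$.

By (11) and (12), the maps $\sigma_j=m_j\Lambda(x_j)$ and the coordinate vectors $v_j=\mathbf e_j$ form a stress for $f$.

*Step 3: attached functions.* Let $g$ be $D$-convex and attached to $f$, and put $u=g-f$. Take cutoffs $\chi$ equal to $1$ at distance at least $\tau$ from $\partial Q$, with first and second derivatives $O(\tau^{-2})$. Then
$$I_\chi(u)=O(\tau^{-2})\cdot O(\tau)\cdot o(\tau)\longrightarrow0\qquad(\tau\to0).$$
Lemma 3.1 gives $\Lambda(x_1)H(x)(\mathbf e_1,\mathbf e_1)=0$ for $\nu$-almost every $x$. Taking $\mu=1$, we obtain (i).

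By positive semidefiniteness, also $\Lambda(x_1)H(x)(\mathbf e_1,\mathbf e_2)=0$. The nonnegative function $s\mapsto\Lambda(s)H(x)(\mathbf e_1,\mathbf e_1)$ vanishes at $s=x_1$, so its derivative vanishes there too. The same identities hold for $J^2f$. With $\Lambda$ evaluated at $x_1$, we therefore have the distributional equations
$$\Lambda\,\partial_1\partial_2u=0,\qquad\Lambda\,\partial_1^2u=0,\qquad\Lambda'\partial_1^2u=0. \tag{13}$$

For a test function $\eta(x_1)$, the first equation shows that $\int(\eta\Lambda)'u\,dx_1$ is independent of $x_2$. It tends to zero as $x_2\to t_2+\delta$, so it vanishes. Thus $\Lambda\partial_1u=0$. Differentiating twice in $x_1$ and using (13), we get
$$\Lambda\,\partial_1u=\Lambda'\partial_1u=\Lambda''\partial_1u=0. \tag{14}$$

For (ii), take $\mu(t)=1+|t-t_1|^{l-3/2}$, so that $h\in C^l$. If $g\in C^{l+1}$, then $\Lambda''h'=\Lambda''\partial_1g$ is $C^l$ in $x_1$. Its derivative $\Lambda'''h'+\mu\Lambda''d$ is then $C^{l-1}$, and so is $\mu$, by (11). This is a contradiction.

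Finally, $\Lambda$, $\Lambda'$ and $\Lambda''$ are linearly independent, as one sees by applying a linear relation first to $d$ and then to $e$. If $p=3$, (14) gives $\partial_1u=0$, and hence $u=0$. □

**Example 4.3.** Let $D$ be the cone of positive semidefinite symmetric $2\times2$ matrices, with the trace inner product, and consider
$$f(x)=\sum_{j=1}^3\begin{pmatrix}x_j^4&-2x_j^3\\-2x_j^3&6x_j^2\end{pmatrix},\qquad x\in\mathbb R^3 .$$
Take $e$ to be the identity matrix and $\Lambda(t)$ the orthogonal projection onto $\mathbb R(1,t)$. The second derivative of each summand is $d(t)=12(1+t^2)(e-\Lambda(t))$. Condition (10) holds because $\|\lambda-\Lambda\|^2\le2(1-\operatorname{tr}\lambda\Lambda)$ for $\lambda\in\Theta$. Any three of the matrices $\Lambda(t)$ are independent.

The preceding proof therefore applies on a small cube $Q$ about any point with distinct coordinates. On $Q$, the quartic $f$ is strongly matrix-convex of order 4, and no other matrix-convex function agrees with it near $\partial Q$. By Lemma 2.2, this cannot happen for a $C^2$ function of order $k<4$.

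## 5. Sharpness for Hölder derivatives

Theorem 4.2 shows that the bound $k<3+\alpha$ in Theorem 2.3 is sharp for $\alpha=1$. With Banach space values it is sharp for every $\alpha$.

**Theorem 5.1.** *Let $0\le\alpha<1$, $k=3+\alpha$ and $Q=(-1,1)^2$. There are a Banach space $Y$, an ordering cone $D\subset Y$ and an $\alpha$-regular $f\in\mathrm{SCo}(k,Q)$ such that no $D$-convex function of class $C^2$ is attached to $f$.*

**Proof.** Let $Y=C^2[-1,1]\times C^2[-1,1]$. Let $D$ consist of the pairs $(A_1,A_2)$ such that
$$A_1(s)+\theta A_2''(t)\ge0,\qquad A_2(s)+\theta A_1''(t)\ge0\qquad(s,t\in[-1,1],\ \theta\in[0,1]).$$
This cone is closed, convex and pointed, and the constant pair $e=(1,1)$ is an interior point. Put
$$f(x)=\big(|x_1-\cdot|^k+x_2^2,\ |x_2-\cdot|^k+x_1^2\big).$$
The function $f$ is $\alpha$-regular, since $|t|^{k-2}$ is. Applying the functionals that define $D$, each of which equals 1 at $e$, we obtain the functions
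$$|x_1-s|^k+x_2^2+\theta k(k-1)|x_2-t|^{k-2}$$
and those with $x_1$ and $x_2$ interchanged. Since $k-2\ge1$, they are strongly convex of order $k$ on $Q$ with a common constant. Hence $f\in\mathrm{SCo}(k,Q)$.

Define positive functionals by
$$\sigma_1(x)A=A_1(x_1)+\tfrac12(1-x_1^2)A_2''(x_2),\qquad\sigma_2(x)A=A_2(x_2)+\tfrac12(1-x_2^2)A_1''(x_1).$$
For every $A\in Y$, the function $\sigma_jA$ is $C^2$ in $x_j$, and $\partial_1^2(\sigma_1A)+\partial_2^2(\sigma_2A)=0$. For $g\in C^2(Q,Y)$ and $\chi\in C_c^\infty(Q)$, integration by parts therefore gives
$$\int\chi\sum_j\sigma_j\partial_j^2g\,dx=\int\sum_j\big(\partial_j^2\chi\,\sigma_j+2\,\partial_j\chi\,\partial_j\sigma_j\big)g\,dx=:I_\chi(g).$$
Direct substitution gives $\sigma_1f=x_2^2$, $\sigma_2f=x_1^2$ and $(\partial_j\sigma_j)f=0$. Hence $I_\chi(f)=0$.

Suppose that $g$ is $D$-convex, $C^2$ and attached to $f$. The cutoffs used in Theorem 4.2 show that $\sigma_1\partial_1^2g=0$ on $Q$. Fix $x$, and let $A=\partial_1^2g(x)\in D$. The number $\sigma_1(x)A=0$ is a convex combination, with positive weights, of the nonnegative numbers $A_1(x_1)$ and $A_1(x_1)+A_2''(x_2)$. So $A_1(x_1)=0$, and the definition of $D$ then gives $A_2''(0)\ge0$.

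Let $\kappa A=A_2''(0)$. We have shown that $\kappa g$ is convex in $x_1$, whereas $\kappa f=k(k-1)|x_2|^{k-2}$ does not depend on $x_1$. For fixed $x_2$, their difference is convex on $(-1,1)$ and is $o(1-|x_1|)$ at both ends, so it vanishes. Thus $\kappa g=k(k-1)|x_2|^{k-2}$, which is not $C^2$. This contradiction completes the proof. □

Two cases are not settled here. For values in $\mathbb R^p$ and $3\le k<4$, we do not know whether the regularity assumption in Theorem 2.3 can be dropped. Theorem 5.1 shows that a proof would have to use the finite dimension of the range. We also do not know whether fine approximation can fail in $\mathrm{SCo}(k,C)$ for a polyhedral cone that is not simplicial.
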